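\documentclass[10pt]{article}
\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}

\title{One Nat per Node: Information Limits of Searching\\ for a Single Community among Many}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\em search} problem of Ray, Sanghavi and Shakkottai, one community of a stochastic block model must be found with the help of biased node weights. We determine when the weights make this statistically easier than clustering the whole graph. Take $k\to\infty$ communities of equal size $m=\Omega(\log^6k)$, and edge probabilities $q<p=O(q)$, bounded away from one, with Kullback--Leibler divergence $D=\Theta(\log k/m)$. Let the weights be conditionally independent, with a log-likelihood ratio that has a fixed mean $J>0$ and bounded variance on the target. We prove that the threshold is
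\[
mD/2=\log k-\max\{J-1,0\},
\]
up to an additive $o(1)$. Above it, an exhaustive search finds almost all of the target. Below it, no estimator finds a constant fraction. Weights therefore do not lower the threshold until they carry {\em one nat per node}. Likewise, labeled nodes do not lower it until there are $m/\log k$ of them. For unequal but comparable sizes we give a criterion in which the other communities enter only through the fraction of nodes that remain unclustered.
\end{abstract}

\section{Introduction}

Community detection asks for a partition of a graph into densely connected groups. Often only one of the groups is of interest. Ray, Sanghavi and Shakkottai \cite{RSS} formalized this as the {\em search problem}: every node carries a random weight, the weights are larger on average in one {\em target community}, and only the target has to be recovered. They gave a fast algorithm whose guarantees are comparable to those of unsupervised clustering. They left open the fundamental limits in the presence of side information, for instance $\Theta(\log n)$ labeled nodes of a community.

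Searching appears to have two advantages over clustering: there is less to find, and there is more data. In this paper we show that, statistically, the first is a disadvantage. Describing one community out of $k$ takes about $\log k+1$ nats per member, whereas describing all of them takes only $\log k$, because communities cannot overlap. Side information has to pay for this extra nat before it has any effect on the threshold. Until then, the target becomes recoverable at the same point as the rest of the partition.

{\bf Our contributions} are listed below. They concern block models with known parameters, a growing number of communities of comparable and at least polylogarithmic size, and $p=O(q)$. The weights are conditionally independent, with one law on the target and one outside it. The precise conditions are (B1)--(B3) in Section \ref{sec:results}. The lower bounds hold for all estimators, and our estimator is not efficient.

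\begin{itemize}
\item[(i)] For equal sizes we locate the threshold for almost exact recovery of the target up to an additive $o(1)$, on a scale where it equals $\log k+O(1)$. The transition is all-or-nothing. There is a range in which the target, and no other community, can be found exactly when the weights carry more than one nat per node (Theorem \ref{thm:equal}).

\item[(ii)] For unequal sizes the criterion compares two numbers. One is the size of the largest graph in which the target could be found on its own. The other is the number of nodes left once the recoverable communities are removed, and it solves an explicit variational problem (Theorem \ref{thm:general}).

\item[(iii)] For equal sizes $m$, the critical number of labeled nodes is $(1+o(1))m/\log k$. Fewer labels give the same threshold as a single label (Theorem \ref{thm:labels}). This answers the question of \cite{RSS} for almost exact recovery in our regime.
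\end{itemize}

\subsection{Related work}

We use the notation of the abstract, with $n=km$ nodes.

{\bf One hidden community:} For a single dense subgraph in an otherwise unstructured graph, Hajek, Wu and Xu \cite{HWX} showed that the threshold for almost exact recovery is $mD/2=(1+o(1))\log(n/m)$. Saad and Nosratinia \cite{SN} added side information, whose divergence then appears as an extra term on the left. This is the closest result to ours. It has no other communities, and at its precision $o(\log(n/m))$ nats per node have no effect. Belief propagation with side information is studied in \cite{KACS,SN}.

{\bf Many communities:} For growing $k$, statistical thresholds were found up to constant factors by Chen and Xu \cite{CX} for exact recovery, and by Chin, Mossel, Sohn and Wein \cite{CMSW} at bounded degree. For large fixed $k$, see Banks, Moore, Neeman and Netrapalli \cite{BMNN}. In the Gaussian analogue with fixed $k$, Banks, Moore, Vershynin, Verzelen and Xu \cite{BMVVX} obtained the leading constant, with a window of order $\log^{3/4}k$ on our scale, and Lelarge and Miolane \cite{LM} proved a variational formula for the mutual information per node. These results concern the bulk of the nodes. Our target holds a vanishing fraction of them, so we need the log-likelihood ratio to precision $o(n/k)$ rather than $o(n)$. Kanade, Mossel and Schramm \cite{KMS} study labels revealed in all communities at bounded degree.

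{\bf One community versus all:} Abbe and Sandon \cite{AS} characterize which of a fixed number of communities can be extracted exactly. Ailon, Chen and Xu \cite{ACX} reach small clusters by first removing large ones. Pandey and Kulkarni \cite{PK} show that exact recovery of two Gaussian communities is easier than that of one. Kothari, Vempala, Wein and Xu \cite{KVWX} give evidence that planting many cliques does not make efficient recovery easier. The entropy difference of one nat is familiar from random graph coloring, where it accounts for part of the gap between the independence number and the average size of a color class \cite{Heckel}. We know of no earlier result on its consequences for side information.

{\bf Techniques:} All-or-nothing transitions and variational descriptions of the recoverable part of a planted subgraph appear in \cite{MNSSZ,LPRZ}. We use the planting argument of \cite{AC} and the truncation of a second moment over all subsets of a community \cite{AV,BMVVX}. We also use the spanning tree bound from cluster expansions, and the idea of withholding nodes before classifying them \cite{HWX,RSS}.

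\section{Settings and Algorithm}\label{sec:algo}

{\bf Stochastic Block Model:} A set $V$ of $n$ nodes is partitioned uniformly at random into communities $V_1,\dots,V_k$ of given sizes $m_1,\dots,m_k$. We call this partition $\sigma$. Each pair $e$ is an edge ($X_e=1$) independently, with probability $p$ inside a community and $q<p$ otherwise. Logarithms are natural, and
\[
m=n/k,\qquad \ell=\log k,\qquad D=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]
For $R\subseteq[k]$ we write $V_R=\bigcup_{i\in R}V_i$ and $m_R=|V_R|$.

{\bf Target community and side information:} The target is $V_1$. Given $\sigma$, the weights $w_v$ are independent of each other and of the graph. They have law $\nu_1$ on $V_1$ and law $\nu_0$ elsewhere, where $\nu_1\ll\nu_0$. Put $\lambda_v=\log\frac{d\nu_1}{d\nu_0}(w_v)$ and $J=\E_{\nu_1}\lambda_v$. Thus $J$ is the divergence of $\nu_1$ from $\nu_0$.

The target is {\em recoverable} if some estimator outputs $m_1$ nodes of which, with probability $1-o(1)$, all but $o(m)$ lie in $V_1$. It is {\em hidden} if every estimator $\hat V_1$ that outputs $m_1$ nodes has $\E|\hat V_1\cap V_1|=o(m)$. Estimators know the parameters.

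\subsection{Algorithm}

{\bf Intuition:} The pairs inside $V_i$ provide about $m_i^2D/2$ nats of evidence, and naming $V_i$ costs about $m_i\log(en/m_i)$. The surplus per member is
\[
h_i=\frac{m_iD}{2}-\log\frac{en}{m_i}.
\]
Naming several communities with $y$ nodes in total is cheaper than naming each separately, since each is chosen from the nodes that remain. The saving is about
\[
\Phi(y)=\int_0^y\log\frac{n}{n-z}\,dz=y+(n-y)\log(1-y/n).
\]
In particular $\Phi(n)=n$, which is one nat per node. One expects the graph to reveal the set of communities with the largest total surplus. For real $a$ and $R\subseteq\{2,\dots,k\}$ define
\begin{equation}\label{eq:F}
F_a(R)=\sum_{i\in R}m_i(h_i+a)+\Phi(m_R),\qquad u_a=1-m_{R_a}/n,
\end{equation}
where $R_a$ is any maximizer of $F_a$. The parameter $a$ provides a small margin. By strict convexity of $\Phi$, the set $R_a$ consists of the largest non-target communities, so $u_a$ is easy to compute.

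The target must then be found among the $u_0n$ remaining nodes. The same accounting suggests that this is possible when $u_0$ is smaller than
\begin{equation}\label{eq:theta}
\theta=\exp(h_1+J).
\end{equation}

{\bf A difficulty:} It is tempting to cluster the graph once, delete what was found, and search the rest. But a clustering with $o(n)$ errors may misplace far more nodes than the target contains, and the errors depend on the edges that the search needs. We therefore cluster anew for each candidate set $S$, after erasing the edges at a larger random set $U\supseteq S$. The clustering then cannot tell $S$ from the rest of $U$.

Let $\rho=\sum_i\binom{m_i}2/\binom n2$, let $\bar q=q+\rho(p-q)$ be the average edge density, and put
\[
Y_e=X_e\log\frac p{\bar q}+(1-X_e)\log\frac{1-p}{1-\bar q},\qquad Y(S)=\sum_{e\subseteq S}Y_e,\qquad \eta=\ell^{-1/4}.
\]
A node $v\notin W$ is {\em attached} to a set $W$ if $\sum_{x\in W}Y_{vx}\ge\frac32\ell$. The subroutine {\sc Cluster} takes a graph and draws a partition from the posterior law of $\sigma$ given that graph alone.

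\begin{algorithm}[ht]
\KwIn{Adjacency matrix $X$, weights $w$, model parameters}
\KwOut{$\hat V_1$}
\ForEach{$S\subseteq V$ with $|S|=m_1$}{
Draw a uniformly random set $U\supseteq S$ of size $\lceil n/\ell^5\rceil$\;
In a copy of $X$, replace each pair that meets $U$ by a fresh $\Ber(q)$ variable\;
Run {\sc Cluster} on the copy to get a partition $W_1,\dots,W_k$\;
Accept $S$ if the original data pass the following four tests:\\
\quad(T1) $Y(S)\ge m_1^2D/2-2\eta m$\;
\quad(T2) $\sum_{v\in S}\min\{\lambda_v,\eta^{-1/2}\}\ge m_1J-\eta^{1/4}m$\;
\quad(T3) at most $\eta m$ nodes outside $S$ are attached to $S$\;
\quad(T4) at most $\eta m$ nodes of $S$ are attached to one or more of the sets $W_j\setminus S$\;
}
Return any accepted set, or an arbitrary set of size $m_1$ if there is none\;
\caption{Search by Elimination}\label{alg:main}
\end{algorithm}

\section{Main Result}\label{sec:results}

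All parameters may depend on $n$. We assume that the following conditions hold for some constant $C_0$.

\begin{itemize}
\item {\em (B1) Many comparable communities:} $k\to\infty$, $m\ge\ell^6/C_0$, and $m/C_0\le m_i\le C_0m$ for all $i$.

\item {\em (B2) Edge probabilities:} $p\le\min\{C_0q,\,1-1/C_0\}$ and $\ell/C_0\le mD\le C_0\ell$. The second requirement selects the order of magnitude at which the transition occurs. The condition covers sparse graphs with $p,q,p-q=\Theta(\ell/m)$, and dense graphs with $q=1/2$ and $p-q=\Theta(\sqrt{\ell/m})$.

\item {\em (B3) Noisy weights:} $\E_{\nu_1}\lambda_v^2\le C_0$. This holds for fixed laws with a common finite support, and for Gaussian weights with a bounded shift.
\end{itemize}

\subsection{Recovery using biased weights}

We begin with equal sizes, and write $\Delta=mD/2-\log k$.

\begin{theorem}\label{thm:equal}
Assume (B1)--(B3) with all $m_i=m$, and fix $\epsilon>0$.
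\begin{itemize}
\item[(i)] If $\Delta\ge\epsilon$, the graph alone yields a partition in which, with probability $1-o(1)$, all but $o(k)$ communities agree with some block up to $o(m)$ nodes. If also $J\ge\epsilon$, the target is recoverable.
\item[(ii)] If $1-J+\epsilon\le\Delta\le-\epsilon$, the target is recoverable. However, every estimator $\hat S$ that outputs $m$ nodes, even one that is given $V_1$, satisfies $\max_{i\ge2}|\hat S\cap V_i|/m\to0$ in probability.
\item[(iii)] If $\Delta\le\min\{0,1-J\}-\epsilon$, the target is hidden.
\end{itemize}
\end{theorem}

\begin{remark}
For Gaussian weights, $J=1$ is a shift of $\sqrt2$ standard deviations. The synthetic weights in the experiments of \cite{RSS} are high with probability $0.8$ on the target and $0.2$ elsewhere. They have $J=0.6\log4\approx0.83$. As $k\to\infty$, such weights identify which community is the target, but they do not lower the threshold.
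\end{remark}

Theorem \ref{thm:equal} rests on the following criterion for general sizes. Recall $u_a$ and $\theta$ from \eqref{eq:F} and \eqref{eq:theta}.

\begin{theorem}\label{thm:general}
Assume (B1)--(B3), and fix $\epsilon>0$.
\begin{itemize}
\item[(a)] If $\theta\ge u_{-\epsilon}+\epsilon$ and $J\ge\epsilon$, the output of Algorithm \ref{alg:main} contains at least $m_1-\eta m$ nodes of $V_1$ with probability $1-o(1)$. If $\theta\ge1+\epsilon$ and $J\ge\epsilon$, this holds even without the clustering step and (T4).
\item[(b)] If $\theta\le u_\epsilon-\epsilon$, the target is hidden.
\end{itemize}
\end{theorem}

\begin{remark}
The threshold is thus $\theta=u$ whenever $u_{\epsilon}$ and $u_{-\epsilon}$ have a common limit $u>0$ as $n\to\infty$ and then $\epsilon\to0$. For example, if half of the nodes lie in communities with $h_i\to\infty$ and half in communities with $h_i\to-\infty$, the threshold is $h_1+J=-\log2$. The theorem does not decide values of $\theta$ inside a jump of $u_a$ at $a=0$, nor the case in which $\theta$ and $u_\epsilon$ both tend to zero.
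\end{remark}

\begin{remark}
Fix $0<J<1$ and $0<\Delta<1-J$. With equal sizes the target is recoverable. Now split each of the other communities into two halves. The joint law of the target, the weights and all edges that meet the target is unchanged. But $u_\epsilon=1$ and $\theta<1$, so the target is hidden. In this range it is the structure of the other communities that makes the search possible.
\end{remark}

\subsection{Recovery using labeled nodes}

Suppose that, instead of weights, we are given $L\ge1$ uniformly random nodes of $V_1$.

\begin{theorem}\label{thm:labels}
Assume (B1) and (B2) with all $m_i=m$. Suppose that $\Delta\to\Delta_0\in\mathbb R$ and $L\log k/m\to\beta\in[0,\infty)$. The target is recoverable if $\Delta_0>\min\{0,1-\beta\}$, and hidden if $\Delta_0<\min\{0,1-\beta\}$.
\end{theorem}

Under (B1), $L=\Theta(\log n)$ gives $\beta=0$. We prove all three theorems in Appendix \ref{app:proofs}.

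\subsection{Comparison}

For equal sizes and $p,q,p-q$ of the same order, the separation condition of \cite{RSS} reads $mD=\tilde\Omega(k)$. If running time is ignored and the weights satisfy (B3) with a fixed $J>0$, Theorem \ref{thm:equal} lowers this to $2\log k-2\max\{J-1,0\}$ and shows that it can go no further. The leading term $2\log k$ is the one known from \cite{HWX,SN,BMVVX}. The new part is the constant term, which is where searching and clustering differ. The condition of \cite{SN} suggests that each nat of side information replaces one nat of evidence from the graph. Among many equal communities, this is true only after the first nat.

\section{Conclusion and Discussion}

Under (B1)--(B3), and with equal sizes, searching has a lower statistical threshold than clustering exactly when the weights carry more than one nat per node. With unequal sizes, the other communities help by reducing the number of nodes that must be searched.

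Our results say nothing about polynomial time or about exact recovery. Three further questions remain: {\em (A)} the width of the transition; {\em (B)} graphs with $p/q\to\infty$, including those of bounded degree; {\em (C)} side information about many communities at once, as in the parallel clustering scheme of \cite{RSS}.

\appendix
\section{Search by Elimination and Lower Bounds: Proofs}\label{app:proofs}

The positive constants $c,C$ depend only on the fixed parameters of each statement, and $n$ is large. All $o(\cdot)$ terms are uniform over the sets considered. We use that every fixed power of $\ell$ is $k^{o(1)}$, that $\ell^4+\log n=o(\eta m)$, and that $\ell^{2/3}=o(\eta\ell)$. By symmetry, an event that is invariant under renaming the nodes has the same probability for fixed $\sigma$ as for random $\sigma$, so we fix $\sigma$ when convenient.

Let $m_*=2\ell/D$ be the critical community size. Then $m_*=\Theta(m)$ and
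\begin{equation}\label{eq:hi}
h_i=\tfrac D2(m_i-m_*)+O(1).
\end{equation}
Write $(n)_t=n(n-1)\cdots(n-t+1)$. For $0\le y\le y'\le n$,
\begin{equation}\label{eq:Phi}
\Phi(y)\le \frac{y^2}n,\qquad \Phi(t)-\log(en)\le\log\frac{n^t}{(n)_t}\le\Phi(t),\qquad
\Phi(y')-\Phi(y)\le(y'-y)\log\ell+\frac{2y'}\ell .
\end{equation}
The first bound follows from $\log(1-x)\le-x$, and the second from comparing a sum with an integral. For the third, the positive part of $\Phi'-\log\ell$ vanishes on $[0,n/2]$ and has integral $n/\ell$.

\subsection{Concentration}

Put $s=(p-q)^2/(\bar q(1-\bar q))$. By (B1) and (B2), $\rho=O(1/k)$, and $s$, $D$ and $(p-q)^2/q$ are all of order $\ell/m$. Let $\E_p$ and $\E_q$ denote expectations for $X_e\sim\Ber(p)$ and $X_e\sim\Ber(q)$. Direct calculation gives
\begin{equation}\label{eq:edge}
(1-C/k)D\le\E_pY_e\le D,\qquad \E_qe^{Y_e}=1-\rho(1-\rho)s\le1,\qquad \E_pe^{Y_e}=1+(1-\rho)^2s\le e^s .
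\end{equation}
Under either law, $|Y_e|\le C$ and $|\E Y_e|+\E Y_e^2\le CD$. Hence
\begin{equation}\label{eq:mgf}
\E e^{\gamma(Y_e-\E Y_e)}\le e^{C\gamma^2D}\qquad\text{for }|\gamma|\le1 .
\end{equation}

\begin{lemma}[Attachment]\label{lem:attach}
Fix a set $W$ and a node $v\in V_i\setminus W$. If $W\cap V_i=\emptyset$, then $v$ is attached to $W$ with probability at most $k^{-3/2}$. If $|W\cap V_i|\ge m_*-2\eta m$ and $|W\setminus V_i|\le\eta m$, then $v$ is attached to $W$ with probability at least $1-e^{-c\ell}$.
\end{lemma}
\begin{proof}
The first claim follows from Markov's inequality and \eqref{eq:edge}. In the second, $\sum_{x\in W}Y_{vx}$ has $O(m)$ terms and mean at least $(2-o(1))\ell$. Apply \eqref{eq:mgf} with a small negative constant $\gamma$.
\end{proof}

\begin{lemma}[Subsets of a community]\label{lem:xi}
Let $\xi_i=\max_{T\subseteq V_i}\{|Y(T)-\E Y(T)|-\ell^{2/3}(m_i-|T|)\}\ge0$. Then
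\[
\Prb\big(\max_i\xi_i>\eta m\big)=o(1),\qquad \Prb\Big(\sum_i\xi_i>\eta^2n\Big)\le e^{-n/\ell^3}.
\]
\end{lemma}
\begin{proof}
Write $Y^\circ=Y-\E Y$. Then $\xi_i\le|Y^\circ(V_i)|+\zeta_i$, where
\[
\zeta_i=\max_{T\subseteq V_i}\{|Y^\circ(V_i)-Y^\circ(T)|-\ell^{2/3}(m_i-|T|)\}\ge0 .
\]
If $m_i-|T|=b$, the difference inside the maximum involves at most $bm_i$ pairs. By \eqref{eq:mgf} with $\gamma=\pm\ell^{-1/2}$,
\[
\E e^{2\zeta_i/\ell^2}\le\E e^{\zeta_i/\sqrt\ell}\le2\sum_b\binom{m_i}be^{(C-\ell^{1/6})b}\le2e^{m/\ell^3}.
\]
Also $\E e^{2|Y^\circ(V_i)|/\ell^2}\le2e^{Cm/\ell^3}$. By Cauchy--Schwarz, $\E e^{\xi_i/\ell^2}\le e^{Cm/\ell^3}$. Markov's inequality bounds the first probability by $ke^{-\eta m/(2\ell^2)}=o(1)$. Since the $\xi_i$ are independent, it bounds the second by $\exp(-n\ell^{-5/2}+Cn\ell^{-3})$.
\end{proof}

By \eqref{eq:edge} and the definition of $\xi_i$, for all $T\subseteq V_i$,
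\begin{equation}\label{eq:YT}
Y(T)\le|T|^2D/2+\ell^{2/3}(m_i-|T|)+\xi_i,\qquad Y(V_i)\ge m_i^2D/2-\eta m-\xi_i .
\end{equation}

Call a set $S$ {\em scattered} if $|S\cap V_i|\le\eta m$ for all $i$. Let $M(S)=\sum_i\binom{|S\cap V_i|}2$.

\begin{lemma}[Scattered sets]\label{lem:scatter}
Fix $K\ge1$. If $S$ is a uniformly random set of a given size at most $m_1$, then $\E[e^{KsM(S)}\one\{S\text{ scattered}\}]\le e^{o(m)}$.
\end{lemma}
\begin{proof}
Draw the nodes one at a time. Suppose that the nodes drawn so far form a scattered set, with $N_i$ of them in $V_i$. The next node multiplies $e^{KsM}$ by a factor whose mean is at most
\[
1+\sum_i\frac{2m_i}n(e^{KsN_i}-1)\le1+\frac Ck\,Ksm_1\,e^{Ks\eta m}=1+k^{-1+o(1)}.
\]
Multiplying at most $m_1$ such bounds proves the claim.
\end{proof}

\subsection{Analysis of the Posterior}

Let $\mathbb Q$ be the law under which all pairs are $\Ber(\bar q)$ and all weights have law $\nu_0$, independently. For a partition $\sigma'=(V'_1,\dots,V'_k)$ with the given sizes, let $\Lambda_{\sigma'}$ be the likelihood ratio of the model with partition $\sigma'$ against $\mathbb Q$. It has one factor for each pair, equal to $e^{Y_e}$ for pairs inside a block of $\sigma'$, and a factor $e^{\lambda_v}$ for each $v\in V'_1$. The posterior is proportional to $\Lambda_{\sigma'}$. The average $Z=\E_{\sigma'}\Lambda_{\sigma'}$ over uniform $\sigma'$ is the likelihood ratio of the data, so
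\begin{equation}\label{eq:plant}
\Prb(Z\le y)=\E_{\mathbb Q}[Z\one\{Z\le y\}]\le y .
\end{equation}
A model without weights is the special case $\nu_1=\nu_0$.

A {\em cell} is an intersection $T=V_i\cap V'_j$, recorded together with its indices $i,j$. It is {\em large} if $|T|>\eta m$, and {\em small} otherwise. The {\em pattern} $\cT$ of $\sigma'$ is its set of large cells, and $t=\sum_{T\in\cT}|T|$. Let $Z_\cT$ be the contribution to $Z$ of the partitions with pattern $\cT$. Define $\tilde Z_\cT$ in the same way, but omit from $\Lambda_{\sigma'}$ the factors of the pairs inside large cells and of the weights in $V_1\cap V_1'$.

The next lemma shows that the small cells of all $k$ communities together contribute very little, even on the scale of one community.

\begin{lemma}[Small cells]\label{lem:small}
For every pattern $\cT$,
\[
\E\tilde Z_\cT\le\exp\Big(\Phi(t)+\sum_{T\in\cT}\log\frac{(m_j)_{|T|}}{n^{|T|}}+o(m+t)\Big).
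\]
\end{lemma}
\begin{proof}
Let $I_e$ and $I'_e$ indicate that $e$ lies inside a block of $\sigma$ and of $\sigma'$, respectively. The factor of $e$ has mean $1+s(I_e-\rho)(I'_e-\rho)$, and each remaining weight factor has mean one. We have
\[
\sum_e(I_e-\rho)(I'_e-\rho)=\sum_eI_eI'_e-\rho^2\binom n2 .
\]
Let $M$ be the number of pairs inside small cells, and let $\kappa=s\rho^2\binom n2=O(m\ell)$. There are $O(mt)$ omitted pairs, and each contributes $(1-\rho)^2$ on the left and $1$ on the right. The product of the remaining means is therefore at most
\begin{equation}\label{eq:means}
\exp(sM-\kappa+O(s\rho mt))=\exp(sM-\kappa+o(t)).
\end{equation}
Let $\pi$ be the probability that a uniform $\sigma'$ satisfies $T\subseteq V'_j$ for every cell of $\cT$. Then $\pi\le\prod_T(m_j)_{|T|}/(n)_t$. By \eqref{eq:Phi} and \eqref{eq:means}, it suffices to prove
\begin{equation}\label{eq:goal}
\E_{\sigma'}\big[e^{sM}\one\{\sigma'\text{ has pattern }\cT\}\big]\le\pi\, e^{\kappa+o(m+t)} .
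\end{equation}

Put $x=e^s-1$ and expand $e^{sM}=\sum_Hx^{|H|}$, over all sets $H$ of pairs inside small cells. Group the graphs $H$ by the family $\mathcal B$ of vertex sets of their nontrivial components. These sets are disjoint from each other and from the large cells. Each lies in one community and has between $2$ and $\eta m$ nodes. By choosing a spanning tree first, we see that the connected graphs on $b$ nodes have total weight at most $b^{b-2}x^{b-1}e^{s\binom{b-1}2}$.

Let $v=\sum_{B\in\mathcal B}|B|$. The probability that $\sigma'$ places the cells of $\cT$ as prescribed, and each $B\in\mathcal B$ inside a single block, is at most $\pi\prod_B(\sum_jm_j^{|B|})/(n-t)_v$. So the left side of \eqref{eq:goal} is at most
\begin{equation}\label{eq:polymer}
\pi\sum_{\mathcal B}\frac{n^v}{(n-t)_v}\prod_{B\in\mathcal B}f_{|B|},\qquad\text{where}\quad
f_b=b^{b-2}x^{b-1}e^{s\binom{b-1}2}\sum_j(m_j/n)^b .
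\end{equation}
For $1\le z\le\ell$ we claim that
\begin{equation}\label{eq:Xi}
\Xi(z):=\sum_{\mathcal B}z^v\prod_{B\in\mathcal B}f_{|B|}\le\exp\Big(\sum_Bz^{|B|}f_{|B|}\Big)\le\exp(z^2\kappa+o(m)).
\end{equation}
There are at most $\rho\binom n2$ sets $B$ of size two, and $f_2\le(s+s^2)(\rho+1/n)$. They contribute at most $z^2(\kappa+O(\ell^2))$ to the exponent. For $3\le b\le\eta m$ there are at most $k(Cm)^b/b!$ sets. We have $x\le C\ell/m$, $e^{s\eta m}=k^{o(1)}$ and $\sum_j(m_j/n)^b\le(C/k)^{b-1}$, so these sets contribute at most $n(k^{-1+o(1)})^{b-1}$. The sum over $b\ge3$ is at most $nk^{-2+o(1)}=o(m)$. This proves \eqref{eq:Xi}.

If $t>n/2$, use $n^v/(n-t)_v\le n^v/v!\le\ell^ve^{n/\ell}$. The sum in \eqref{eq:polymer} is then at most $e^{n/\ell}\Xi(\ell)=e^{o(n)}=e^{o(t)}$.

If $t\le n/2$, apply the first two bounds of \eqref{eq:Phi} with $n-t$ in place of $n$ to get
\[
\log\frac{n^v}{(n-t)_v}\le v\log\frac n{n-t}+\frac{v^2}{n-t}\le\frac{2v(t+v)}n .
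\]
For $v\le m\ell^2$ this is $o(m+t)$, so those terms sum to at most $e^{o(m+t)}\Xi(1)$. For $v>m\ell^2$ it is at most $2v\le3v-m\ell^2$, so those terms sum to at most $e^{-m\ell^2}\Xi(e^3)\le1$. This proves \eqref{eq:goal}.
\end{proof}

For a large cell $T$ with indices $i,j$, and for a pattern $\cT$, define
\begin{align*}
r(T)&=\ell^{2/3}(m_i-|T|)+\eta m, & r(\cT)&=\sum_{T\in\cT}r(T),\\
g(T)&=\frac{|T|^2D}2+\log\frac{(m_j)_{|T|}}{n^{|T|}}+2r(T), & \Psi(\cT)&=\Phi(t)+\sum_{T\in\cT}g(T).
\end{align*}
One copy of $r(T)$ pays for the fluctuation in \eqref{eq:YT}, and the other for the choice of $T$. Indeed, Lemma \ref{lem:small} gives
\begin{equation}\label{eq:master}
\exp\Big(\sum_{T\in\cT}\big(|T|^2D/2+r(T)\big)\Big)\,\E\tilde Z_\cT\le\exp\big(\Psi(\cT)-r(\cT)+o(m+t)\big),
\end{equation}
and summing over all possible cells gives
\begin{equation}\label{eq:sum}
\sum_\cT e^{-r(\cT)}\le\exp\Big(k^2e^{-\eta m}\big(1+e^{-\ell^{2/3}}\big)^{C_0m}\Big)\le2 .
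\end{equation}
Call a large cell {\em full} if $|T|\ge\max\{m_i,m_j,m_*\}-\eta m$, and {\em partial} otherwise. A community with a full cell has no other large cell. The {\em deficit} of a large cell is
\[
d(T)=\tfrac D2|T|\big(\max\{m_i,m_j,m_*\}-|T|\big)\ge0 .
\]

\begin{lemma}[Large cells]\label{lem:large}
\ (i) Every large cell has $g(T)\le\frac D2|T|(|T|-m_*)+o(d(T))+O(m)$.

(ii) Every partial cell has $d(T)\ge c\eta m\ell$.

(iii) Every full cell has $g(T)\le m_ih_i+o(m)$.
\end{lemma}
\begin{proof}
For (i), the logarithm in $g(T)$ is at most $-|T|\ell+O(m)$, and $\ell=m_*D/2$. Also $d(T)\ge c\eta\ell(m_i-|T|)$, so $r(T)\le o(d(T))+m$.

For (ii), the two factors $|T|$ and $\max\{m_i,m_j,m_*\}-|T|$ both exceed $\eta m$, and their sum is at least $m/C_0$.

For (iii), we have $m_j-|T|\le\eta m$, so
\[
\log(m_j)_{|T|}=\log|T|!+\log\binom{m_j}{|T|}\le|T|\log(m_i/e)+o(m).
\]
Thus $g(T)\le\varphi(|T|)+2\ell^{2/3}(m_i-|T|)+o(m)$, where $\varphi(y)=y^2D/2-y\log(en/m_i)$. The claim follows because $\varphi(m_i)=m_ih_i$ and $\varphi'(y)\ge\ell/2$ for $y\ge m_*-\eta m$.
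\end{proof}

For a pattern $\cT$, let $A\subseteq[k]$ be the set of $i$ such that $V_i$ contains a full cell, and let $N$ be the number of partial cells. Note that $t\le m_A+C_0mN$.

\begin{lemma}[No large cell]\label{lem:nothing}
Fix $\epsilon>0$. Suppose that $h_1+J\le-\epsilon$, and that $F_\epsilon(R)\le0$ for all $R\subseteq\{2,\dots,k\}$. With probability $1-o(1)$, a posterior sample $\sigma'$ given $(X,w)$ has no large cell.
\end{lemma}
\begin{proof}
Let $\cG$ be the event that
\[
\max_i\xi_i\le\eta m,\qquad \sum_{v\in V_1}\lambda_v\le m_1J+\eta m,\qquad \sum_{v\in V_1}\lambda_v^2\le\eta^{-1/2}m .
\]
By Lemma \ref{lem:xi}, (B3), and the inequalities of Chebyshev and Markov, $\Prb(\cG)=1-o(1)$. On $\cG$, Cauchy--Schwarz bounds $\sum_{v\in V_1\cap V'_1}\lambda_v$ by $o(m)$ if this cell is small, by $m_1J+o(m)$ if it is full, and by $C\eta^{-1/4}m$ if it is partial. Together with \eqref{eq:YT} and \eqref{eq:master}, this gives $\E[\one_\cG Z_\cT]\le e^{E(\cT)-r(\cT)}$, where
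\[
E(\cT)=\Psi(\cT)+m_1J\one\{1\in A\}+C\eta^{-1/4}mN+o(m+t).
\]

The hypotheses imply $h_i\le0$ for all $i$, by taking $R=\{i\}$ when $i\ge2$. By \eqref{eq:hi}, all sizes are then at most $m_*+O(m/\ell)$. Hence $\frac D2|T|(|T|-m_*)\le-d(T)+O(m)$, and Lemma \ref{lem:large} gives $g(T)\le-c\eta m\ell$ for each partial cell. By \eqref{eq:Phi}, $\Phi(t)\le\Phi(m_A)+C_0mN\log\ell+o(t)$. Using Lemma \ref{lem:large}(iii) for the full cells, we obtain
\[
E(\cT)\le\sum_{i\in A}m_ih_i+m_1J\one\{1\in A\}+\Phi(m_A)-c\eta m\ell N+o(m+m_A).
\]
If $1\in A$, then $\Phi(m_A)-\Phi(m_A-m_1)=o(m_A)$. For $m_A\le n/2$ this follows from $\Phi'(m_A)\le2m_A/n$, and otherwise from \eqref{eq:Phi}. The hypotheses, with $R=A\setminus\{1\}$, now give
\[
E(\cT)\le-\epsilon m_A-c\eta m\ell N+o(m+m_A).
\]
For some constant $c'>0$, this is at most $-c'm$ for every nonempty pattern.

By \eqref{eq:sum}, $\E[\one_\cG\sum_{\cT\ne\emptyset}Z_\cT]\le2e^{-c'm}$. By \eqref{eq:plant}, $Z>e^{-c'm/2}$ with probability $1-o(1)$. The posterior probability $\sum_{\cT\neq\emptyset}Z_\cT/Z$ of a large cell therefore has mean $o(1)$.
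\end{proof}

\begin{lemma}[Partial clustering]\label{lem:cluster}
Fix $\epsilon,\delta>0$. With probability at least $1-2e^{-n/\ell^3}$, the pattern of the partition returned by {\sc Cluster} on $X$ satisfies $m_A\ge(1-u_{-\epsilon}-\delta)n$.
\end{lemma}
\begin{proof}
We work in the model without weights. Let $R=R_{-\epsilon}$, and call a pattern {\em bad} if $m_A<m_R-\delta n$.

{\bf Claim:} {\em every bad pattern has $\Psi(\cT)\le F_0(R)-\epsilon\delta n/2$.}

Suppose that a bad pattern violates this. Let $\Gamma=\frac D2\sum_im_i(m_i-m_*)_+$. Comparing $R$ with $\{i\ge2:m_i>m_*\}$ and using \eqref{eq:hi}, we get $F_0(R)\ge F_{-\epsilon}(R)\ge\Gamma-O(n)$. Since $\Phi\le n$, it follows that $\sum_Tg(T)\ge\Gamma-O(n)$.

On the other hand, $|T|-m_*=(m_i-m_*)_+-(\max\{m_i,m_*\}-|T|)$, and the cells in $V_i$ have total size at most $m_i$. The same holds with $j$ in place of $i$. Averaging the two resulting bounds gives
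\[
\sum_T\tfrac D2|T|(|T|-m_*)\le\Gamma-\tfrac12\sum_Td(T).
\]
There are at most $k$ full cells, so Lemma \ref{lem:large}(i) and (ii) give $\sum_Tg(T)\le\Gamma-\frac14\sum_Td(T)+O(n)$. Hence $\sum_Td(T)=O(n)$, and $N=o(k)$ by Lemma \ref{lem:large}(ii).

Let $A'$ be the set of $i$ such that $m_i>m_*$ and $V_i$ contains a partial cell. By Lemma \ref{lem:large}(i) and \eqref{eq:hi}, the sum of $g(T)$ over partial cells is at most $\sum_{i\in A'}m_ih_i+o(n)$. By Lemma \ref{lem:large}(iii), the sum over full cells is at most $\sum_{i\in A}m_ih_i+o(n)$. Put $R'=(A\cup A')\setminus\{1\}$. Then $m_1|h_1|=O(m\ell)=o(n)$, $t\le m_{R'}+o(n)$ and $m_{R'}\le m_A+o(n)$. The function $x\mapsto\Phi(nx)/n$ is continuous on $[0,1]$ and does not depend on $n$. Since $R$ maximizes $F_{-\epsilon}$,
\[
\Psi(\cT)\le F_0(R')+o(n)\le F_0(R)-\epsilon(m_R-m_{R'})+o(n)\le F_0(R)-\epsilon\delta n+o(n).
\]
This contradiction proves the claim.

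Let $\cG'$ be the event $\sum_i\xi_i\le\eta^2n$. A community has at most $C_0/\eta$ large cells, so on $\cG'$ the terms $\xi_i$ in \eqref{eq:YT} add up to $o(n)$ over any pattern. By \eqref{eq:master}, \eqref{eq:sum} and the claim,
\begin{equation}\label{eq:bad}
\E\Big[\one_{\cG'}\sum_{\cT\text{ bad}}Z_\cT\Big]\le\exp\big(F_0(R)-\epsilon\delta n/3\big).
\end{equation}
To bound $Z$ from below, keep only the partitions with $V'_i=V_i$ for all $i\in R$:
\[
Z\ge\frac{\prod_{i\in R}m_i!}{(n)_{m_R}}\,\exp\Big(\sum_{i\in R}Y(V_i)\Big)\,Z' .
\]
Here $Z'$ is the likelihood ratio against $\mathbb Q$, given $(V_i)_{i\in R}$, of all pairs that do not lie inside one of these communities. As in \eqref{eq:plant}, $Z'>e^{-\eta n}$ except with probability at most $e^{-\eta n}$. When this and $\cG'$ hold, \eqref{eq:Phi} and \eqref{eq:YT} give $Z\ge\exp(F_0(R)-o(n))$. By \eqref{eq:bad} and Lemma \ref{lem:xi}, a bad pattern is drawn with probability at most $e^{-n/\ell^3}+e^{-\eta n}+e^{-cn}$.
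\end{proof}

\subsection{Recovery via Biased Weights}

{\bf Proof of Theorem \ref{thm:general}(b):}
\begin{proof}
Let $R=R_\epsilon$ and $u=u_\epsilon\ge\epsilon$. Reveal the communities $V_i$, $i\in R$, to the estimator. Their weights and the pairs that meet them are then independent of the rest. The remaining $un$ nodes form a model that satisfies (B1)--(B3) with a larger constant. We mark its quantities with a hat. We have
\[
\hat h_i=h_i-\log u,\qquad \hat\Phi(y)=\Phi(m_R+y)-\Phi(m_R)+y\log u .
\]
Hence $\hat F_\epsilon(R')=F_\epsilon(R\cup R')-F_\epsilon(R)\le0$ for every set $R'$ of remaining non-target communities. Also $\hat h_1+J=\log(\theta/u)\le-\epsilon$. So Lemma \ref{lem:nothing} applies to the remaining model.

Let $\pi_v$ be the posterior probability that $v\in V_1$. Given the data, $\sigma$ and a posterior sample $\sigma'$ are independent with the same law. Thus $\E\sum_v\pi_v^2=\E|V_1\cap V'_1|=o(m)$. For any estimator,
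\[
\E|\hat V_1\cap V_1|=\E\sum_{v\in\hat V_1}\pi_v\le\Big(m_1\,\E\sum_v\pi_v^2\Big)^{1/2}=o(m).\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:general}(a):}
\begin{proof}
Fix $\sigma$ and write $u=u_{-\epsilon}$. Since $\theta\ge\epsilon$ and $J\le C$, we have $h_1\ge-C$. Thus $\ell\le m_1D/2+O(1)$ and $m_1\ge m_*-\eta m$. Let $\cG_0$ be the event $\max_i\xi_i\le\eta m$, which has probability $1-o(1)$.

First we show that $V_1$ is accepted with probability $1-o(1)$. It passes (T1) on $\cG_0$, by \eqref{eq:YT}. Each summand in (T2) has mean at least $J-C\eta^{1/2}$ and bounded variance, so it passes (T2) by Chebyshev's inequality. The pairs that leave $V_1$ are independent of the sets $W_j$ computed for $S=V_1$. By Lemma \ref{lem:attach}, the expected counts in (T3) and (T4) are at most $nk^{-3/2}$ and $m_1k^{-1/2}$. Both are $o(\eta m)$, so these tests are passed too.

It remains to show that, with probability $1-o(1)$, no set $S$ with $|S\cap V_1|<m_1-\eta m$ is accepted. For each $S$, the test (T1), the test (T2), and the pair of tests (T3), (T4) use three independent sets of variables.

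{\bf Case 1:} {\em $S$ is scattered.} By Markov's inequality and \eqref{eq:edge},
\[
\Prb(\text{T1})\le\exp\big(-m_1^2D/2+sM(S)+o(m)\big).
\]
The nodes of $S\cap V_1$ contribute at most $\eta^{1/2}m$ to (T2), and $\E_{\nu_0}e^{\lambda_v}=1$. So $\Prb(\text{T2})\le e^{-m_1J+o(m)}$. Let $P_4(S)$ be the probability that $S$ passes (T4) if $S$ is scattered, and zero otherwise. Since $\binom n{m_1}\le(en/m_1)^{m_1}$, the expected number of accepted scattered sets is at most
\begin{equation}\label{eq:holder}
\theta^{-m_1}e^{o(m)}\,\E_S\big[e^{sM(S)}P_4(S)\big]\le\theta^{-m_1}e^{o(m)}\big(\E_SP_4(S)\big)^{1-1/K}.
\end{equation}
Here $S$ is uniform, $K>1$ is any constant, and we used H\"older's inequality and Lemma \ref{lem:scatter}. If $\theta\ge1+\epsilon$, the bound $P_4\le1$ already makes this $o(1)$. Test (T4) is not used in the other cases.

In general we claim that
\begin{equation}\label{eq:P4}
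\E_SP_4(S)\le(u+\epsilon/2)^{m_1}e^{o(m)} .
\end{equation}
We may assume $u+\epsilon/2<1$. When $S$ is uniform, so is $U$. Given $U$ and the partition $(W_j)$, the set $S$ is a uniform subset of $U$ of size $m_1$. Let $A$ be the set of communities that have a full cell with $(W_j)$, and put $\delta=\epsilon/4$.

Given $U$, the law of the modified graph differs from that of $X$ on at most $C|U|m$ pairs. The second moment of their likelihood ratio is at most $(1+CD)^{C|U|m}=e^{O(n/\ell^4)}$. By Cauchy--Schwarz and Lemma \ref{lem:cluster}, $m_A\ge(1-u-\delta)n$ except with probability $e^{-\Omega(n/\ell^3)}=e^{-\omega(m)}$.

By Hoeffding's inequality for sampling without replacement, $|U\setminus V_R|/|U|\le1-m_R/n+\delta$ for all $R\subseteq[k]$, except with probability at most $2^ke^{-2\delta^2|U|}$. This is $e^{-\omega(m)}$, because $|U|/k$ and $|U|/m$ tend to infinity.

When both events hold, at most a fraction $u+\epsilon/2$ of $U$ lies outside $V_A$. The probability that $|S\cap V_A|\le2\eta m$ is then at most
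\[
\binom{m_1}{\lfloor2\eta m\rfloor}(u+\epsilon/2)^{m_1-2\eta m}=(u+\epsilon/2)^{m_1}e^{o(m)}.
\]
Suppose instead that $S$ is scattered and $|S\cap V_A|>2\eta m$. Take $v\in S\cap V_i$ with $i\in A$, and let $V_i\cap W_j$ be the full cell. The set $W_j\setminus S$ has at least $m_*-2\eta m$ nodes in $V_i$ and at most $\eta m$ others. The pairs between $S$ and its complement were not seen by {\sc Cluster}. By Lemma \ref{lem:attach}, these nodes $v$ fail to be attached independently, each with probability at most $e^{-c\ell}$. Passing (T4) requires at least $\eta m$ failures, which has probability at most $2^{m_1}e^{-c\eta m\ell}=e^{-\omega(m)}$. This proves \eqref{eq:P4}.

Finally, $(u+\epsilon/2)^{1-1/K}/\theta\le(2/\epsilon)^{1/K}(1+\epsilon/2)/(1+\epsilon)$. This is a constant less than one when $K$ is large, so \eqref{eq:holder} is $o(1)$.

{\bf Case 2:} {\em for some $i\ge2$, the set $T=S\cap V_i$ has $|T|\ge m_1-\eta m$ and $|V_i\setminus T|\le2\eta m$.} Then (T2) implies $\sum_{v\in T}\lambda_v\ge m_1J-o(m)$, which has probability at most $e^{-m_1J+o(m)}$. There are $e^{o(m)}$ such sets $T$, and $J\ge\epsilon$. A union bound over $T$ excludes this case.

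{\bf Case 3:} {\em all other sets.} Let $\cT\neq\emptyset$ be the collection of intersections $T=S\cap V_i$ with more than $\eta m$ nodes, and let $t$ be their total size. The rest of $S$ is a scattered set $S'$ that lies in other communities. On $\cG_0$, \eqref{eq:YT} gives $Y(T)\le|T|^2D/2+O(m\ell^{2/3})$ for each $T\in\cT$. Apply Markov's inequality to the other pairs of $S$, which are independent of (T3):
\[
\Prb(\cG_0\cap\text{T1}\cap\text{T3})\le\Prb(\text{T3})\exp\Big(sM(S')-\frac{m_1^2D}2+\sum_{T\in\cT}\Big(\frac{|T|^2D}2+O(m\ell^{2/3})\Big)\Big).
\]
By Lemma \ref{lem:scatter} and $\ell\le m_1D/2+O(1)$,
\[
\sum_{S'}e^{sM(S')}\le\binom n{m_1-t}e^{o(m)}\le\exp\big((m_1-t)m_1D/2+O(m)\big).
\]
The expected number of sets with a given $\cT$ that are accepted on $\cG_0$ is therefore at most
\begin{equation}\label{eq:case3}
\max_S\Prb(\text{T3})\cdot\prod_{T\in\cT}\exp\Big(-\tfrac D2|T|(m_1-|T|)+O(m\ell^{2/3})\Big),
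\end{equation}
where the maximum is over the sets $S$ with this $\cT$.

If every $T\in\cT$ has $|T|<m_1-\eta m$, each factor in the product is at most $e^{-c\eta m\ell}$. Otherwise $\cT$ consists of one set $T\subseteq V_i$ with $i\ge2$ and $|T|\ge m_1-\eta m$. Since Case 2 does not apply, $|V_i\setminus S|>2\eta m$. By Lemma \ref{lem:attach}, the nodes of $V_i\setminus S$ fail to be attached to $S$ independently, each with probability at most $e^{-c\ell}$. So $\Prb(\text{T3})\le2^{m_i}e^{-c\eta m\ell}$.

In both situations \eqref{eq:case3} is at most $e^{-c\eta m\ell|\cT|}$. There are at most $k2^{C_0m}$ possible sets $T$, so the sum over nonempty $\cT$ is $o(1)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:equal}:}
\begin{proof}
Here $h_i=\Delta-1$ and $\theta=e^{\Delta-1+J}$. Also $F_a(R)=m_R(\Delta-1+a)+\Phi(m_R)$ is strictly convex in $m_R$. Its maximum is either $F_a(\emptyset)=0$ or $F_a(\{2,\dots,k\})=(n-m)(\Delta+a)-m\ell$.

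(i) With $\epsilon'=\min\{\epsilon/2,1/4\}$ we get $u_{-\epsilon'}=1/k$. Lemma \ref{lem:cluster} holds for every fixed $\delta>0$, which gives the first claim. Since $\theta\ge1/e$, Theorem \ref{thm:general}(a) gives the second.

(ii) Here $\theta\ge1+\epsilon$ and $J\ge\epsilon$, so the target is recoverable. Now reveal $V_1$. What remains is a model with $k-1$ equal communities and uninformative weights, in which $\Delta$ is replaced by $\Delta+o(1)$. Since $\Phi(y)\le y$, Lemma \ref{lem:nothing} applies to it with $\epsilon/2$, any community as the target, and $J=0$. Let $\pi_e$ be the posterior probability that the pair $e$ lies inside a remaining community. The expected number of pairs of $\hat S\setminus V_1$ inside a common cell of $\sigma$ and $\sigma'$ is
\[
\E\sum_{e\subseteq\hat S}\pi_e^2\le\eta m^2+o(m^2).
\]
By Cauchy--Schwarz, $\E\sum_{i\ge2}\binom{|\hat S\cap V_i|}2=\E\sum_{e\subseteq\hat S}\pi_e=o(m^2)$, which proves the claim.

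(iii) With $\epsilon'=1-e^{-\epsilon}\le\epsilon$ we have $u_{\epsilon'}=1$ and $\theta\le1-\epsilon'$. Apply Theorem \ref{thm:general}(b).
\end{proof}

\subsection{Recovery via Labeled Nodes}

{\bf Proof of Theorem \ref{thm:labels}:}
\begin{proof}
Suppose first that $\Delta_0>0$, and run {\sc Cluster} on $X$. As in the proof of Theorem \ref{thm:equal}(i), all but $o(k)$ communities have a full cell with probability $1-o(1)$. The communities are exchangeable, so $V_1$ has one with probability $1-o(1)$. A randomly chosen labeled node is uniform in $V_1$ and independent of the graph, so it lies in that cell with probability at least $1-\eta$. Output the block that contains it.

For the other cases, delete the labeled nodes. Give each remaining node a weight equal to its number of labeled neighbors. These counts are sufficient statistics for the deleted pairs, so no information about the remaining partition is lost. We obtain the model of Section \ref{sec:algo} on $n-L$ nodes, with target size $m-L$, other sizes $m$, and binomial weights $\nu_1=\mathrm{Bin}(L,p)$ and $\nu_0=\mathrm{Bin}(L,q)$.

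Since $mD=2\ell+O(1)$, we have $J=LD\to2\beta$. Also $\E_{\nu_1}\lambda_v^2=O(LD+L^2D^2)=O(1)$, so (B1)--(B3) hold. Moreover
\[
h_1\to\Delta_0-1-\beta,\qquad h_i\to\Delta_0-1\quad(i\ge2),\qquad \theta\to e^{\Delta_0-1+\beta}.
\]
If $1-\beta<\Delta_0\le0$, the limits of $\theta$ and $J$ both exceed one, and Theorem \ref{thm:general}(a) applies. If $\Delta_0<\min\{0,1-\beta\}$, the limit of $\theta$ is less than one, and $u_\epsilon=1$ for small $\epsilon$ because $\Phi(y)\le y$. So Theorem \ref{thm:general}(b) applies. The $L=o(m)$ labeled nodes affect neither conclusion.
\end{proof}

\end{document}
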